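# A Short Proof of the Sampling Bound for DUCT

Claude

*Autonomous unpublished manuscript*

## Abstract

DUCT is a confidence bound algorithm for Distributed Constraint Optimization Problems (DCOP). Its main guarantee says that a set whose optimum is worse by $\Delta$ receives $O(\Delta^{-2}\ln\tau)$ of $\tau$ samples, up to an additive constant. This note proves the guarantee in a few lines, with explicit constants and without the structural assumption of the original analysis. The constant depends on the size of the search space. We show that it must: with a constant independent of the size, the statement is false, even under the original assumption.

## 1 Introduction

DUCT was introduced in (Ottens, Dimitrakakis, and Faltings 2012), cited below as ODF. It adapts UCB (Auer, Cesa-Bianchi, and Fischer 2002) and UCT (Kocsis and Szepesvári 2006) to distributed optimization. The main result, Theorem 2 of ODF, concerns two disjoint sets of assignments $A_1, A_2$, where the least cost in $A_1$ exceeds the least cost in $A_2$ by $\Delta>0$. It states that, out of $\tau$ samples from their union, the number taken from $A_1$ is

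$$\tau_1\in O\!\left(\Delta^{-2}\ln\tau+(\gamma/2)^{\beta/(2-\beta)}+e^{\gamma/2}\right). \tag{1}$$

Here $\beta$ and $\gamma$ are the parameters of an assumption on the number of poor assignments.

The original argument turns that assumption into an error estimate, asserts two thresholds beyond which the confidence intervals cover the error, and then compares two-sided intervals for both sets. We replace the assumption, the estimate and the thresholds by one observation. After a fixed time, either $A_2$ has been exhausted, or its confidence interval spans the whole range of costs. No interval for $A_1$ has to be justified.

ODF do not say what the constant in (1) may depend on. Ours depends on the depth and size of the search space, but not on $\tau$, $\Delta$, $\beta$, $\gamma$ or the costs. We do not prove a version free of the size, because Theorem 4 refutes it.

The final comparison in our proof is the usual one for UCB. Its one-sided form for best observed values appears in the Max-CB analysis of (David and Shimkin 2015), where the intervals are justified by a known tail bound. Our treatment of the full algorithm counts solved nodes. This device is familiar from AO\* (Nilsson 1980) and is used for game search in (Cohen-Solal 2021). Long transient phases of UCT were exhibited in (Coquelin and Munos 2007), with corrected proofs in (Orseau and Munos 2024). A journal version of ODF (Ottens, Dimitrakakis, and Faltings 2017) announces a bound on solution quality. We had access only to its abstract, so our comparisons are with the 2012 proof.

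Sections 2 and 3 describe the problem and the algorithm, Section 4 contains the proofs, and Section 5 concludes.

## 2 Distributed Constraint Optimization

**Definition 1.** *A DCOP consists of variables $x_1,\dots,x_n$, one per agent, with finite domains $D_1,\dots,D_n$, and of constraints, each a cost function of some of the variables. The sum $f$ of the constraints is to be minimized over $\mathcal D\triangleq\prod_i D_i$. For nonempty $A\subset\mathcal D$, we write $f^*(A)\triangleq\min_{\mathbf x\in A}f(\mathbf x)$.*

As in the analysis of ODF, costs are normalized to lie in $[0,1]$. We take $|D_i|\ge2$, since a variable with a single value can be substituted out.

## 3 Distributed UCT

### The Selection Rule

The proof in ODF analyzes the following rule for choosing between $A_1$ and $A_2$. Each set is first sampled once. Afterwards, suppose that $A_i$ has been sampled $n_i$ times, with lowest observed cost $\hat\mu_i$. The $t$-th sample is taken from a set minimizing

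$$\hat\mu_i-L_i,\qquad L_i\triangleq\sqrt{\frac{2h\ln t}{n_i}}. \tag{2}$$

Here $h\ge1$ is the distance from the choosing agent to its deepest descendant, written $\lambda_a$ in ODF. Ties may be broken in any way.

Points within a set are chosen on the basis of past observations and random bits, with no point repeated before the set is exhausted. ODF use the same convention when, in deriving their Eq. (13), they take $T$ samples to be at worst the $T$ worst points.

### The Full Algorithm

DUCT adds two features that the original proof leaves aside: bounds are passed up a tree, and solved values are retired. We describe them in order to cover the full algorithm as well. No convention about repeated points is needed here.

The agents form a rooted *pseudo-tree*, in which the variables of each constraint lie on one branch. A constraint is enforced by the lowest of its agents. A *context* $a$ of agent $k$ assigns values to those ancestors of $k$ that share a constraint with its subtree. Let $\ell(a,d)$ be the cost enforced by $k$ when $x_k=d$. For a non-leaf agent, we call the pair $(a,d)$ an *AND node*. It determines the contexts of all the children of $k$.

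An agent answers each context with a cost $y$ and a bound $B$. A leaf answers $y=B=\min_d\ell(a,d)$. Any other agent selects a value $d$, queries its children $k'$, and computes

$$y=\ell(a,d)+\sum_{k'}y_{k'},\qquad s_{a,d}=\ell(a,d)+\sum_{k'}B_{k'}.$$

It stores the latest $s_{a,d}$ and the lowest cost $\hat\mu_{a,d}$ obtained with $(a,d)$. Its answer is $y$ together with $B=\min_d B_{a,d}$, where

$$B_{a,d}\triangleq\max\{\hat\mu_{a,d}-L_{a,d},\ s_{a,d}\}. \tag{3}$$

The term $L_{a,d}$ is as in (2), with counts taken under context $a$. A tried value is *closed* if $B_{a,d}=\hat\mu_{a,d}$, and all other values are *open*. The agent selects untried values first, and then an open value with the least bound.

This description fixes three details of ODF.

- The local cost is counted once. Read literally, their Eqs. (3), (4) and (8) count it twice.
- An untried value has an infinite interval, so its bound is $-\infty$.
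- ODF do not specify what an agent with no open value does. Here it selects nothing and answers $y=B=\min_d\hat\mu_{a,d}$. If it is the agent initiating the samples, it stops.

DUCT also has an early stopping test with a freely chosen tolerance. Our upper bounds hold with or without it.

## 4 Theoretical Analysis

ODF work under the following condition. We do not need it for Theorems 2 and 3.

**Assumption 1.** *There are $\beta>0$ and $\gamma\in(0,1]$ such that, for all nonempty $A\subset\mathcal D$ and all $\epsilon\ge\gamma^{1/\beta}$,*

$$|\{\mathbf x\in A : f(\mathbf x)>f^*(A)+\epsilon\}|\le|A|\,\gamma\epsilon^{-\beta}. \tag{4}$$

ODF also allow $\gamma=0$, which forces $f$ to be constant. Our restriction to finite costs loses nothing, because (4) fails for large $\epsilon$ on a set consisting of one feasible and one infeasible point.

We begin with their baseline RANDOM, which samples uniformly. Let the regret $\rho(T)$ be the lowest cost among $T$ samples minus $f^*(\mathcal D)$. Their bound $\mathbb E\,\rho(T)\in O(1/(\beta T)+\gamma^{1/(\beta+1)})$ already follows from the first sample.

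**Theorem 1.** *Under Assumption 1, RANDOM satisfies $\mathbb E\,\rho(T)\le2\gamma^{1/(\beta+1)}$ for all $T\ge1$.*

*Proof.* Take $\epsilon=\gamma^{1/(\beta+1)}\ge\gamma^{1/\beta}$. Since $\rho(T)\le\rho(1)\le1$, inequality (4) with $A=\mathcal D$ gives $\mathbb E\,\rho(T)\le\epsilon+\gamma\epsilon^{-\beta}=2\epsilon$. □

### The Sampling Bound

We now prove the main result.

**Theorem 2.** *Let $A_1,A_2\subset\mathcal D$ be disjoint, with $f^*(A_1)-f^*(A_2)=\Delta>0$, and let $N=|A_2|$. In every run of rule (2), the number $\tau_1$ of samples from $A_1$ among the first $\tau\ge1$ satisfies*

$$\tau_1\le\max\left\{1+\frac{2h\ln\tau}{\Delta^2},\ e^{N/(2h)}\right\}. \tag{5}$$

*Proof.* Whenever $n_2\ge1$, we have

$$\hat\mu_2-f^*(A_2)\le\sqrt{N/n_2}, \tag{6}$$

because the left side is at most $1$, and is $0$ once $n_2\ge N$.

Suppose that $\tau_1>e^{N/(2h)}$, so that $\tau_1\ge2$. Consider the last step $t\le\tau$ at which $A_1$ is selected. Since $t\ge\tau_1$, we have $2h\ln t\ge N$, that is, $L_2\ge\sqrt{N/n_2}$. Hence

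$$f^*(A_1)-L_1\ \le\ \hat\mu_1-L_1\ \le\ \hat\mu_2-L_2\ \le\ f^*(A_2),$$

by the definition of $f^*$, by the selection rule, and by (6), respectively. Thus $\Delta\le L_1$, and so $\tau_1-1=n_1\le2h\Delta^{-2}\ln\tau$. □

Since $e^{\gamma/2}\ge1$, this proves (1) with the constant $\max\{2h,e^{N/(2h)}\}$. The middle term of (1) is not needed. The proof is unchanged if further sets compete with $A_1$ and $A_2$, provided that $\tau$ counts their samples too.

**Remark.** The same proof accounts for the term $e^{\gamma/2}$. Any $K>0$ that can replace $N$ in (6) can also replace it in (5). Under Assumption 1 with $\beta\le2$, we may take $K=\gamma N$.

To see this, suppose that $g\triangleq\hat\mu_2-f^*(A_2)>0$. Then the $n_2<N$ samples from $A_2$ are distinct, and each is at least $g$ above the optimum. It follows that $n_2g^\beta\le\gamma N$: this is immediate if $g\le\gamma^{1/\beta}$, and otherwise follows from (4) as $\epsilon\uparrow g$. Finally, $g^2\le g^\beta$.

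The exponential term therefore improves to $e^{\gamma|A_2|/(2h)}$. This equals $e^{\gamma/2}$ if one cancels the cardinality $|A_2|$ against the depth $h$, both of which ODF denote by $\lambda$. Theorem 4 shows that the cardinality cannot be dropped in general.

For the full algorithm, retiring solved values removes even the logarithm.

**Theorem 3.** *In the full algorithm, an AND node $(a,d)$ of agent $k$ is selected at most $M$ times, where $M$ is the number of AND nodes at or below it. Moreover, $M$ is less than the number of assignments to the strict descendants of $k$, and a whole run takes fewer than $|\mathcal D|$ samples.*

*Proof.* Consider a sample that selects $(a,d)$, and let $(a',d')$ be a deepest selection that it makes in the subtree of $k$. The children queried by $(a',d')$ select nothing. Each therefore answers with $y=B$, equal to the lowest cost it has ever reported for its context. After this sample we thus have $s_{a',d'}=\hat\mu_{a',d'}$, and $(a',d')$ is closed by (3).

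These two numbers change only when $(a',d')$ is selected, so it is never selected again. Different samples therefore close different AND nodes, which proves the first claim.

Now list the $r$ strict descendants of $k$, parents before children. Let $P_i$ be the number of assignments to the first $i$ of them, with $P_0=1$. The $i$-th has at most $P_i$ AND nodes below $(a,d)$, and the last is a leaf. Since $P_{i+1}\ge2P_i$, we obtain $M\le P_0+\dots+P_{r-1}<P_r$. Summing over the values of the root, there are fewer than $|\mathcal D|$ AND nodes in all, and every sample permanently closes a new one. □

So (1) holds for the full algorithm as well. The constant is $|A_1|$ when $A_1$ is the branch below a value, and $|\mathcal D|$ for arbitrary sets.

### A Lower Bound

It remains to show that the constant must depend on the size. ODF observe that an isolated optimum obstructs any general analysis, and introduce Assumption 1 for that reason. However, the assumption does not exclude such problems.

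**Theorem 4.** *Fix $\beta>0$ and $\gamma\in(0,1]$, and consider either rule (2) or the full algorithm without early stopping. For every $m\ge1$ there is a DCOP satisfying Assumption 1, with $h=2$, $\Delta=\gamma^{1/\beta}$ and $|A_1|=|A_2|=4m$, such that with probability at least $1/2$, exactly $m$ of the first $2m$ samples come from $A_1$.*

*Proof.* Take a chain of three agents with root $x_1$, where $x_1,x_3\in\{1,2\}$ and $x_2\in\{1,\dots,2m\}$. Let $A_i=\{\mathbf x: x_1=i\}$. For $1\le j\le2m$, consider the single ternary constraint

$$f_j(\mathbf x)=\begin{cases}0&\text{if }(x_1,x_2)=(2,j),\\ \Delta&\text{otherwise,}\end{cases}$$

enforced by the leaf. No two costs differ by more than $\gamma^{1/\beta}$, so the left side of (4) vanishes and Assumption 1 holds.

First run the algorithm for $2m$ steps on the constant cost $\Delta$. As long as $n_1,n_2\le m$, the second agent has an untried value under each context, so it reports the bound $-\infty$. In both versions, the root therefore compares $\Delta-L_1$ with $\Delta-L_2$, and selects a set with the smaller count. By induction, each set receives $m$ samples.

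The samples from $A_2$ use at most $m$ of the $2m$ values of $x_2$. By averaging, some value $j$ is unused with probability at least $1/2$. On that event, the run on $f_j$ with the same random bits is identical for $2m$ steps. □

On these problems the expression in (1) is $O(\ln m)$ at $\tau=2m$, whereas $\mathbb E\,\tau_1\ge m/2$. Hence no constant depending only on $h$, $\Delta$, $\beta$ and $\gamma$ suffices, even in expectation. The example also shows that the bound $|A_1|$ from Theorem 3 is tight within a factor of $4$.

Early stopping does not affect the example when the tolerance is small. The test of ODF, with confidence parameter $\delta$, cannot fire during these steps if its tolerance is below $\sqrt{\ln(2/\delta)/m}$.

For rule (2), the exponential form of the second term in (5) is also necessary, by the mechanism of (Coquelin and Munos 2007). Let all costs in $A_1$ be $1/2$. Let $A_2$ have $N\ge2$ points, sampled in a fixed order, all of cost $1$ except the last, which has cost $0$. Assumption 1 holds with $\gamma=1$. Selecting the last point requires $L_2\ge1/2$ with $n_2=N-1$, and hence $t\ge e^{(N-1)/(8h)}$. Before that time, all but at most $N-1$ samples come from $A_1$.

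## 5 Conclusions

The sampling bound for DUCT follows from bounded costs and finite domains alone. For the selection rule, the proof consists of inequality (6) and one comparison. For the full algorithm, it is enough that every sample closes a node. In both cases the constant has to grow with the search space, and Assumption 1 does not prevent this. A guarantee independent of the size would need a different hypothesis, such as a lower bound on the fraction of nearly optimal assignments in the better set.

## References

Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47(2/3):235–256.

Cohen-Solal, Q. 2021. Completeness of unbounded best-first game algorithms. arXiv:2109.09468.

Coquelin, P.-A., and Munos, R. 2007. Bandit algorithms for tree search. In *UAI'07*. arXiv:cs/0703062.

David, Y., and Shimkin, N. 2015. The max K-armed bandit: PAC lower bounds and efficient algorithms. arXiv:1512.07650.

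Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. In *ECML'06*.

Nilsson, N. J. 1980. *Principles of Artificial Intelligence*. Tioga.

Orseau, L., and Munos, R. 2024. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.

Ottens, B.; Dimitrakakis, C.; and Faltings, B. 2012. DUCT: An upper confidence bound approach to distributed constraint optimization problems. In *AAAI'12*. doi:10.1609/aaai.v26i1.8129.

Ottens, B.; Dimitrakakis, C.; and Faltings, B. 2017. DUCT: An upper confidence bound approach to distributed constraint optimization problems. *ACM Transactions on Intelligent Systems and Technology*.
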